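# Least Squares Local Logistic Distribution Estimators Are Only of Second Order in the Worst Case

Claude

*Autonomous unpublished manuscript*

Hall, Wolff, and Yao (1999) estimated a conditional distribution function by locally fitting, by least squares, a curve whose logit is a polynomial of degree $r-1$. At a fixed argument their estimator converges at rate $n^{-r/(2r+1)}$. We show that the gain from taking $r\ge3$ is not uniform. The setting is that of independent data, a scalar covariate, a standard compactly supported kernel, and global minimization of the criterion. For one infinitely differentiable model, the expected Kolmogorov error is at least of order $n^{-2/5}$ for every $r\ge3$. This holds even if the bandwidth, at most a fixed constant, is chosen separately for each argument with knowledge of the data and the truth. We also treat a family of criteria, indexed by $\alpha\in[0,1]$, that joins likelihood ($\alpha=0$) to least squares ($\alpha=1$). For $r\ge3$, the best pointwise rate attainable uniformly over functions with $r$ bounded derivatives is exactly $\max\{n^{-r/(2r+1)},n^{-2/(3+2\alpha)}\}$. Arbitrarily high uniform order is therefore available in this family if and only if $\alpha\le1/2$.

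KEY WORDS: Bandwidth; Conditional distribution; Local logistic methods; Lower bound; Proper scoring rule; Saturation; Tail probability.

## 1. INTRODUCTION

A local polynomial estimator of $\pi(y|x)=\Pr(Y\le y\mid X=x)$ can have bias of any order, but it may leave the unit interval. Hall, Wolff, and Yao (1999), henceforth HWY, avoided this by passing the polynomial through the logistic function before fitting it. For fixed $x$ and $y$ with $0<\pi(y|x)<1$, they showed that the usual high-order rates are retained.

A distribution function, however, is used at many values of $y$ at once, and prediction limits depend on its tails. As $y$ varies, $\pi(y|x)$ necessarily approaches 0 and 1. It therefore matters whether the high-order rates hold uniformly.

Earlier theory for local nonlinear fits does not settle this question, because it keeps the target inside the range of the model (Fan, Heckman, and Wand 1995; Gozalo and Linton 2000). Recent minimax theory for distributional regression uses local polynomials without a link (Kunkel, Trabs, and Gneiting 2026). Such estimators can be made monotone afterward (Chernozhukov, Fernández-Val, and Galichon 2010; Das and Politis 2017).

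Two other lines of work are closer in spirit to ours. Ray and Schmidt-Hieber (2017) explained that, beyond two derivatives, smoothness of a nonnegative function does not give good control of its derivatives relative to its value. Foster and Krishnamurthy (2021) showed, in cost-sensitive classification, that least squares can fail to exploit small means where logarithmic loss succeeds. We know of no previous lower bound for local logistic estimators.

In this article we find the exact uniform rate. Two effects determine it. When the target has a small positive minimum, a wide window produces bias of order $h^2$, whatever the degree. A narrow window would cure the bias, but there the criterion prefers a curve that spikes at a few observations and vanishes elsewhere. For least squares the two regimes meet at $h\asymp n^{-1/5}$, and no bandwidth escapes both.

Section 2 defines the estimators and a bandwidth rule. Section 3 gives examples, and Section 4 states the results. The proofs are in the Appendix.

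## 2. METHODOLOGY

We estimate at $x=0$. Write $Z_i=I(Y_i\le y)$ and $P(x)=\pi(y|x)$. Both $y$ and $P$ may depend on $n$. An observation with $Z_i=1$ is called a *success*. The window is $W=(-h,h)$, and $K_i=K(X_i/h)$.

### 2.1 Local Logistic Fits

Let $\sigma(s)=e^s/(1+e^s)$. A *fit* is a function $g=\sigma\circ q$, where $q$ is a polynomial of degree at most $r-1$ and $r\ge2$. Given a loss $S$, we minimize
$$\sum_i K_i\,S\{Z_i,g(X_i)\}\tag{1}$$
over all fits. The infimum need not be attained, so we let $\hat\pi_h=\hat\pi_h(y|0)$ be any limit point of $g(0)$ along a minimizing sequence. Our results hold for every such choice.

Put $J=\lfloor(r-1)/2\rfloor$. If $W$ contains at most $J$ successes, then the data can be fitted perfectly in the limit and (1) need not determine $g(0)$. In that case we set $\hat\pi_h=0$. Otherwise, if $W$ contains at most $J$ failures, we set $\hat\pi_h=1$.

### 2.2 Fitting Criteria

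For $0\le\alpha\le1$, let
$$S(z,g)=\int_z^g(t-z)w(t)\,dt,\qquad w(t)=c_\alpha\{t(1-t)\}^{\alpha-1}.$$
For $\alpha>0$ we choose $c_\alpha$ so that $\int_0^1(1-t)w(t)\,dt=1$, whence $\int_0^1 w=2$. For $\alpha=0$ we take $c_\alpha=1$. These are symmetric members of the beta family of proper scoring rules (Buja, Stuetzle, and Shen 2005). The case $\alpha=1$ gives $S=(z-g)^2$ and the estimator of HWY. The case $\alpha=0$ gives local likelihood. Define
$$\rho_n=n^{-2/(3+2\alpha)},\qquad \psi_n=\max\{n^{-r/(2r+1)},\rho_n\}.$$

### 2.3 Bandwidth Choice

The following rule will show that our lower bound is sharp. Let $\check\pi$ be the proportion of successes among observations with $|X_i|\le n^{-1/3}$, with $0/0=0$. Round $\min(\check\pi,1-\check\pi)$ down to a power of 2, leaving 0 unchanged, and call the result $\tilde\varepsilon$. For constants $\Gamma$ and $\Lambda$, put
$$\hat h=\begin{cases}\max\{n^{-1/(2r+1)}\tilde\varepsilon^{1/2},\ \Gamma/(n\tilde\varepsilon^{1+\alpha})\}&\text{if }\tilde\varepsilon\ge\Lambda\psi_n,\\ n^{-1}\log n&\text{otherwise.}\end{cases}\tag{2}$$
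The first term in the maximum narrows the window in the tails, and the second keeps it wide enough to prevent spikes. Bandwidths adapted to small values of a density were studied by Patschkowski and Rohde (2016).

## 3. EXAMPLES

*Example 1.* An informal calculation shows why spikes arise. Suppose that $P\equiv\varepsilon$, $K(0)=1$, and $\alpha=1$. Compared with the zero curve, the correct constant fit lowers (1) by about $\varepsilon^2\sum_iK_i$. A sharply peaked quadratic logit that isolates the success nearest to 0 lowers it by about 1. With $\sum_iK_i=100$ and $\varepsilon=.05$, the spike gains about four times as much as the truth. Theorem 1 makes this threshold precise.

*Example 2.* Let $X$ be uniform on $[-1,1]$, let $F$ be an infinitely differentiable distribution function with support $[0,1]$, and put
$$\pi(y|x)=(1-x^2)F(y)+x^2F(y+1).\tag{3}$$
This function is quadratic in $x$, so an ordinary local quadratic estimator has no bias. If $y\ge0$ and $F(y)=\varepsilon$, then $P(x)=\varepsilon+(1-\varepsilon)x^2$. Its logit is nearly polynomial on $W$ only if $h\ll\varepsilon^{1/2}$, whereas Example 1 calls for $nh\varepsilon^2\gg1$. The two requirements conflict when $\varepsilon$ is of order $n^{-2/5}$.

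*Example 3.* Let $Y=m(X)+U$, with $U$ uniform on $[-\frac12,\frac12]$ and independent of $X$. Suppose that $m$ is smooth, with a nondegenerate maximum at 0. At $y=m(0)-\frac12+\varepsilon$ we have $P(x)=\varepsilon+m(0)-m(x)$ near 0, which has the same shape as in Example 2. The one-step transition law of the autoregression simulated by HWY is of this type, although our theorems concern independent pairs.

## 4. THEORETICAL PROPERTIES

The following conditions are assumed throughout.

C1. The pairs $(X_i,Y_i)$ are independent and identically distributed. The variable $X_i$ has a density $f$ on $[-1,1]$, with $0<f_0\le f\le f_1<\infty$.

C2. The kernel $K$ is symmetric, Lipschitz, and nonincreasing on $[0,\infty)$. It vanishes outside $(-1,1)$ and is scaled so that $K(0)=1$. For some $b,c>0$, we have $K(u)\ge c(1-|u|)^b$ on $(-1,1)$.

*Remark 1: Scope of the Conditions.* The Epanechnikov, biweight, and triangular kernels satisfy C2. Independent data are a special case of the processes considered by HWY, so our lower bounds also limit what can be proved in their setting.

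**Theorem 1.** Let $\varepsilon=P(0)\in(0,\frac12]$ and let $h\le1$ be nonrandom. Suppose that $nh\ge n^a$ for some $a>0$, that $nh\varepsilon\to\infty$, and that $\sup_W|P/\varepsilon-1|\to0$.

a. If $nh\varepsilon^{1+\alpha}\to\infty$, then $\hat\pi_h/\varepsilon\to1$ in probability.

b. If $r\ge3$, $\alpha>0$, and $nh\varepsilon^{1+\alpha}\to0$, then $\Pr(\hat\pi_h\le n^{-2})\to1$.

Thus least squares with $r\ge3$ reports tail probabilities of smaller order than $(nh)^{-1/2}$ as essentially zero, however many successes the window contains. The next theorem is our main result.

**Theorem 2.** Let $r\ge3$, $0<\alpha\le1$, and $0<a_1\le a_2$. There are positive constants $c_*$ and $\Lambda_*$ such that the following holds for every sufficiently small $h_0>0$ and every fixed $\theta\in(0,1]$. Suppose that
$$P(0)=\theta\rho_n,\qquad a_1x^2\le P(x)-P(0)\le a_2x^2\quad(|x|\le h_0).\tag{4}$$

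a. The probability that
$$\hat\pi_h\notin(n^{-2},\,c_*\rho_n)\quad\text{for all }h\in(0,h_0]\tag{5}$$
is bounded away from 0 as $n\to\infty$. It tends to 1 if $\alpha<1$ or $r\le4$.

b. With probability tending to 1, $\hat\pi_h\ge c_*h^2$ for all $h\in[\Lambda_*\rho_n^{1/2},h_0]$.

If $\theta\le c_*/2$, then the true value lies inside the interval that the estimator skips. In model (3), choose $y$ so that $F(y)=\theta\rho_n$. This gives the following consequence.

**Corollary.** In model (3), for least squares and any $r\ge3$, there are $c,h_0>0$ such that, for all large $n$,
$$E\Big\{\sup_y\ \inf_{0<h\le h_0}|\hat\pi_h(y|0)-\pi(y|0)|\Big\}\ge c\,n^{-2/5}.$$
If $h\asymp n^{-1/(2r+1)}$, then with probability tending to 1 the Kolmogorov error is at least a constant multiple of $n^{-2/(2r+1)}$.

With the conventional bandwidth, this lower bound becomes worse as the degree is raised.

Let $\mathcal P(r,L)$ be the class of functions $P:[-1,1]\to[0,1]$ whose first $r$ derivatives are bounded by $L$ in absolute value.

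**Theorem 3.** Let $r\ge2$, $0\le\alpha\le1$, and $L>0$. For suitable $\Gamma$ and $\Lambda$, rule (2) gives $\hat\pi_{\hat h}-P(0)=O_p(\psi_n)$ uniformly in $P\in\mathcal P(r,L)$.

*Remark 2: The Exact Order.* No estimator has error $o_p(n^{-r/(2r+1)})$ uniformly over $\mathcal P(r,L)$ (Stone 1980). The class also contains $\theta\rho_n+a_1x^2$ for small $a_1$. Hence, for $r\ge3$, Theorems 2 and 3 show that $\psi_n$ is the best uniform rate over all bandwidth rules with values in $(0,h_0]$. Writing $\psi_n=n^{-s/(2s+1)}$, the uniform order is
$$s=r\quad(\alpha\le\tfrac12),\qquad s=\min\Big\{r,\frac{2}{2\alpha-1}\Big\}\quad(\alpha>\tfrac12).$$
For least squares, $s=2$.

*Remark 3: Relation to the Pointwise Theory.* The theorem of HWY fixes $y$, whereas the unfavorable $y$ here moves into the tail as $n$ grows. There is thus no conflict between the two. We make no claim about integrated error, the Gaussian kernel, or algorithms that stop at a local minimum of (1).

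## APPENDIX: PROOFS

Throughout, $n$ is large and $\ell=\log n$. The positive constants $c$ and $C$ may change from line to line. They depend only on $r,\alpha,K,f_0,f_1$ and, where these appear, on $L,a_1,a_2,\delta$. Sets such as $\{g>t\}$ are taken within $W$, and $|A|$ denotes length. Until Section A.4 we assume that $\alpha>0$.

### A.1 Preliminaries

Let $q$ be a polynomial of degree at most $r-1$, let $I$ be an interval, and let $A\subset I$ be measurable. The Remez and Markov inequalities (Borwein and Erdélyi 1995, chap. 5) give
$$\sup_I|q|\le(4|I|/|A|)^{r-1}\sup_A|q|,\qquad \sup_I|q'|\le2r^2|I|^{-1}\sup_I|q|.$$
A nonconstant $q$ has at most $J$ local maxima. Each of $\{g>t\}$ and $\{g\le t\}$ is a union of at most $r$ intervals.

Define
$$e(A,t)=\sum_{X_i\in A}K_i(Z_i-t),\qquad M(A)=n\int_AK(x/h)f(x)\,dx,$$
and let $e_0$ denote $e$ without the weights $K_i$. Minimizing (1) is the same as maximizing the gain over the zero curve,
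$$G(g)=\sum_iK_i\int_0^{g(X_i)}(Z_i-t)w(t)\,dt=\int_0^1e(\{g>t\},t)\,w(t)\,dt.\tag{A.1}$$
This is the mixture representation of Schervish (1989). Call $g$ *near-optimal* if $G(g)\ge\sup G-1/n$. It suffices to bound $g(0)$ for near-optimal fits. We also use the identity
$$e(I,t)=\int_0^1e_0\big(I\cap\{K(\cdot/h)>s\},t\big)\,ds,\tag{A.2}$$
in which the sets on the right are intervals whenever $I$ is.

**Lemma 1.** The following hold with probability tending to 1, uniformly in $P$.

a. For all $h,t,\eta\in(0,1]$ and all unions $A$ of at most $r$ intervals in $W$,
$$\Big|e(A,t)-\int_A(P-t)\,dM\Big|\le\eta\int_A(P+t)\,dM+C\ell/\eta.\tag{A.3}$$

b. Fix $\delta\in(0,1)$, and put $\tau=n^{-\delta/8}$ and $j_0=\lceil2/\delta\rceil$. Suppose that $P\le n^{-\delta}$ on a nonrandom interval $[-H,H]$. Then every interval $I\subset[-H,H]$ with $e_0(I,\tau)>0$ contains at most $j_0$ successes. Moreover, no success in $[-H,H]$ lies within $n^{\delta-1}/\ell$ of 0.

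*Proof.* Apply Bernstein's inequality to the intervals with endpoints on a grid of mesh $1/n$, and bracket other intervals by these. With probability tending to 1, the number of observations and the number of successes in every interval each differ from their mean $\mu$ by at most $C\{(\mu\ell)^{1/2}+\ell\}\le\eta\mu+C\ell/\eta$. This gives the unweighted form of (A.3), and (A.2) gives (A.3).

For (b), the unweighted form with $\eta=\frac12$ shows that $e_0(I,\tau)>0$ forces $|I|\le C\ell/(n\tau)$. Every such $I$ lies in one of $O(n)$ fixed subintervals of $[-H,H]$ of at most twice that length. Each of these has expected number of successes at most $n^{-\delta/2}$. The probability that any contains more than $j_0$ successes is therefore $O(n^{1-\delta(j_0+1)/2})=o(1)$. Finally, the expected number of successes in $[-H,H]$ within $n^{\delta-1}/\ell$ of 0 is $O(1/\ell)$. ∎

We work on these events from now on. Let $p$ satisfy $\sup_WP\le p\le1/12$, and put $\gamma=nhp^{1+\alpha}$. Call the window *sparse* if $p\le n^{-\delta}$ and $h\le H$, with $H$ as in Lemma 1(b). Taking $\eta=\frac12$ in (A.3) gives
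$$e(A,t)\le\tfrac12(3p-t)M(A)+C\ell.\tag{A.4}$$
Insert this in (A.1), and among the negative terms keep only the levels $s/2\le t\le s$. For $12p\le s\le1$ we obtain
$$G(g)\le\tfrac32p\int_0^{3p}M(\{g>t\})w(t)\,dt-c\,s^{1+\alpha}M(\{g>s\})+\Delta.\tag{A.5}$$
The first term is at most $C\gamma$, and we may always take $\Delta=C\ell$.

In a sparse window with $s\le\tau$, we need (A.4) only for $t\le\tau$, where its remainder integrates to $O(\ell\tau^\alpha)=o(1)$. For $t>\tau$, Lemma 1(b) and (A.2) give $e(\{g>t\},t)\le rj_0$. We may then take $\Delta=2rj_0+o(1)$. If in addition $g\le\tau$ on $W$, we may take $\Delta=o(1)$.

### A.2 Two Kinds of Fit

The first lemma treats fits that earn their gain at levels comparable to $p$.

**Lemma 2.** There is a constant $B\ge12$ with the following property. Suppose that $Bp\le\frac12$, that (A.5) holds with $s=Bp$, and that $G(g)-\Delta\ge c_1\gamma$ for a constant $c_1>0$. Then $g(0)\ge cp$, where $c$ depends also on $c_1$.

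*Proof.* Write $M(\{g>t\})=M(\{g>Bp\})+M(\{t<g\le Bp\})$ in (A.5). For large $B$, the negative term absorbs the contribution of $M(\{g>Bp\})$. Splitting the remaining integral at $\zeta p$, where $0<\zeta<1$, gives
$$c_1\gamma\le C\zeta^\alpha\gamma+Cp^{1+\alpha}M(\{\zeta p<g\le Bp\}).$$
For a small fixed $\zeta$, the set $\{\zeta p<g\le Bp\}$ thus has length at least $ch$. On this set $|q-\log p|\le C$. By the Remez inequality, $|q(0)-\log p|\le C$. ∎

The second lemma treats fits with a spike. Such a fit can be appreciable at 0 only by spending one of its $J$ local maxima there, and that maximum is better spent on a success.

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the kernel weights of the successes in $W$. Let $\Omega_R(h)$ be the event that every subinterval of $W$ containing two successes contains at least $R$ observations.

**Lemma 3.** Let $r\ge3$. Suppose that the window is sparse and contains at least $J$ successes, that $\gamma$ is bounded by a constant, and that $\Omega_R(h)$ holds. If $g$ is near-optimal, $\sup_Wg>\tau$, and $g(0)>n^{-2}$, then
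$$\kappa_J\le C(J-1)R^{-\alpha}+o(1),$$
where the $o(1)$ term is nonrandom and uniform in $h$.

*Proof.* Choose disjoint intervals $(u_j,v_j)$, $j\le J$, each containing one of the $J$ successes nearest to 0 and no other observation. Taking $q=-k\prod_j(x-u_j)(x-v_j)$ and letting $k\to\infty$ shows that
$$\sup G\ge\kappa_1+\cdots+\kappa_J.\tag{A.6}$$
We now bound $G(g)$ from above.

*Step 1: $g$ is negligible outside a short set.* Because $G(g)\ge-1$, inequality (A.5) with $s=\tau^2$ and $\Delta=C\ell$ gives
$$M(\{g>\tau^2\})\le C\ell\tau^{-4}=C\ell n^{\delta/2}.\tag{A.7}$$
The window contains a success, so $nh\ge n^\delta/\ell$. By C2, $M(A)\ge cnh(|A|/h)^{b+1}$. Hence $|\{g>\tau^2\}|\le hn^{-\nu}$ for some constant $\nu>0$.

Put $t_*=n^{-2/\alpha}$ and $E=\{g>t_*\}$. Let $I\subset W$ be an interval on which $g$ somewhere exceeds $\tau$, and let $\lambda=|I\cap\{g>\tau^2\}|$. We claim that
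$$|E\cap I|\le\lambda+C|I|\,(\ell\lambda/|I|)^{1/(r-1)}.\tag{A.8}$$
This is trivial if $\lambda=|I|$. Otherwise $g$ falls from $\tau$ to $\tau^2$ within distance $\lambda$, so $\sup_I|q'|\ge1/\lambda$. Markov's inequality then gives $\sup_I|q|\ge c|I|/\lambda$. On $I\cap\{t_*<g\le\tau^2\}$ we have $|q|\le C\ell$. The Remez inequality therefore bounds the length of this set by the second term of (A.8), which proves the claim.

Taking $I=W$ in (A.8) gives $|E|=o(h)$.

*Step 2: the component at the origin.* Since $g(0)>n^{-2}\ge t_*$, the origin lies in a component $E_0$ of $E$. By Step 1, $E_0\subset(-h/2,h/2)$. Thus $g=t_*$ at both ends of $E_0$, and $E_0$ contains a local maximum of $q$.

Suppose that $g$ exceeds $\tau$ somewhere on $E_0$. Then (A.8) with $I=E_0$ gives $|E_0|\le C\ell\lambda$. The kernel is bounded below on $E_0$, so (A.7) gives $\lambda\le C\ell n^{\delta/2-1}$. Hence $|E_0|<n^{\delta-1}/\ell$, and $E_0$ contains no success. Whether or not $g$ exceeds $\tau$ on $E_0$, it follows that $e(E_0\cap\{g>t\},t)\le0$ for all $t>\tau$.

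*Step 3: the total gain.* In (A.1), the levels $t\le t_*$ contribute at most $Cnt_*^\alpha=o(1)$. By (A.4), the levels $t_*<t\le\tau$ contribute at most $Cp^{1+\alpha}M(E)+C\ell\tau^\alpha=o(1)$.

For $t>\tau$, let $D(t)\ge0$ be the maximum of $e_0(I,t)$ over intervals $I\subset W$. Lemma 1(b) gives $D(t)\le j_0$. Together with $\Omega_R(h)$, it also gives $D(t)\le1-t$ when $t\ge j_0/R$. Therefore
$$\int_\tau^1D(t)w(t)\,dt\le1+CR^{-\alpha}.$$
By (A.2), $e(I,t)$ is at most $D(t)$ times the largest weight of a success in $I$, and it is nonpositive if $I$ has no success.

Consider the components of $\{g>t\}$. Those that reach an end of $W$ have length $o(h)$, so their weights are $o(1)$. Those inside $E_0$ contribute nothing positive. Each of the others contains a local maximum of $q$ outside $E_0$, so there are at most $J-1$ of them. Consequently,
$$G(g)\le(1+CR^{-\alpha})(\kappa_1+\cdots+\kappa_{J-1})+o(1).$$
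Comparison with (A.6) completes the proof. ∎

We need two bounds on the probability of $\Omega_R(h)$. If $W$ holds $N$ observations, then at most $RN$ pairs of them have ranks differing by less than $R$. The event holds if $Z_iZ_j=0$ for all these pairs. Given the design, the latter are decreasing events in independent variables, and so are positively correlated (Harris 1960). Hence
$$\Pr\{\Omega_R(h)^c\}\le CRnhp^2,\qquad \Pr\{\Omega_R(h)\}\ge E(1-p^2)^{RN}\ge\exp(-CRnhp^2),\tag{A.9}$$
where the last step uses Jensen's inequality.

### A.3 Proofs of Theorems 1(b) and 2

*Theorem 1(b).* Take $H=h$, $p=2\varepsilon$, and $\delta=a/3$. Since $\gamma\to0$, we have $nhp^2\to0$, and the window is sparse. Since $nh\varepsilon\to\infty$, the number of successes in $W$ diverges and $\kappa_J\to1$ in probability.

A fit with $g\le\tau$ on $W$ has gain at most $C\gamma+o(1)=o(1)$. By (A.6) it is not near-optimal. By (A.9), $\Pr\{\Omega_R(h)\}\to1$ for each fixed $R$. For large $R$, Lemma 3 now forces $g(0)\le n^{-2}$ for every near-optimal fit. ∎

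*Theorem 2.* Write $\rho=\rho_n$, $\varepsilon=\theta\rho$, and $p=\varepsilon+a_2h^2$. Note that $n\rho^{3/2+\alpha}=1$ and $\rho\le n^{-2/5}$. Apply Lemma 1(b) with $\delta=1/5$ and $H=n^{-1/9}$, so that all windows with $h\le H$ are sparse. Take $h_0$ so small that $Bp\le\frac12$ for $h\le h_0$.

By (4), $P\ge cp$ on the outer half of $W$, and so $\int_WP\,dM\ge cnhp$. Then (A.3) gives $e(W,t)\ge cnhp-C\ell$ for all $t$ below a small constant multiple of $p$. A constant fit at that level shows that
$$\sup G\ge2c_1\gamma-C\ell p^\alpha,\tag{A.10}$$
where $c_1>0$ does not depend on $\theta$. We consider three ranges of bandwidth.

*Wide windows: $\Lambda_*\rho^{1/2}\le h\le h_0$, with $\Lambda_*\ge1$.* If $h>H$, then $\gamma\ge cnh^5\ge cn^{4/9}$, which dominates $\Delta=C\ell$. If $h\le H$, then $\gamma\ge c\Lambda_*^3$, while $\Delta=2rj_0+o(1)$ and $\ell p^\alpha=o(1)$. For large $\Lambda_*$, (A.10) therefore shows that every near-optimal fit has $G(g)-\Delta\ge c_1\gamma$. Lemma 2 gives $g(0)\ge cp\ge ch^2$.

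With probability tending to 1, all these windows contain more than $J$ successes, so $\hat\pi_h$ is not set to 0. This proves (b), and also (5) for these $h$.

In the remaining ranges $\gamma$ is bounded. We may assume that $W$ contains more than $J$ successes and more than $J$ failures, since otherwise $\hat\pi_h\in\{0,1\}$. Let $d_1<d_2<\cdots$ be the distances of the successes from 0. Because $(n\varepsilon)^{-1}=\rho^{1/2+\alpha}/\theta=o(\varepsilon^{1/2})$, the intensity of successes on $|x|\le T/(n\varepsilon)$ lies between $cn\varepsilon$ and $Cn\varepsilon$ for each fixed $T$. Hence $d_{J+1}=O_p\{(n\varepsilon)^{-1}\}$.

In that interval, the expected number of pairs of successes whose distances from 0 differ by less than $s/(n\varepsilon)$ is at most $CTs$. It follows that $1-d_J/d_{J+1}$ is bounded away from 0 in probability.

*Narrow windows: $h\le H_1=\rho^{1/2}/\ell$.* Here $\gamma\le C/\ell$. Since $h>d_{J+1}$, we have $\kappa_J\ge K(d_J/d_{J+1})$, and this bound is free of $h$ and bounded away from 0 in probability. Fits with $g\le\tau$ have gain at most $o(1)$, and so are not near-optimal. With $R=\ell^{1/2}$, (A.9) gives $\Pr\{\Omega_R(H_1)\}\to1$. By Lemma 3, with probability tending to 1, every near-optimal fit for every such $h$ has $g(0)\le n^{-2}$.

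*Intermediate windows: $H_1\le h\le H_2=\Lambda_*\rho^{1/2}$.* Since $d_J/H_1\to0$ in probability, $\kappa_J=1-o_p(1)$ uniformly in $h$. Fix $R$ so that $C(J-1)R^{-\alpha}<\frac12$ in Lemma 3, taking $R=1$ if $J=1$. On $\Omega_R(H_2)$, each near-optimal fit has either $g(0)\le n^{-2}$ or $g\le\tau$ on $W$.

In the second case $\Delta=o(1)$, and (A.5) and (A.6) give $1-o_p(1)\le C\gamma+o(1)$. Thus $\gamma\ge c$. Now (A.10) and Lemma 2 give $g(0)\ge cp$. Also $h\le(p/a_2)^{1/2}$, so $c\le\gamma\le Cnp^{3/2+\alpha}$, which means that $p\ge c\rho$. Therefore $g(0)\ge c_*\rho$, with $c_*$ independent of $\theta$.

We have shown that (5) holds on $\Omega_R(H_2)$, apart from an event of probability $o(1)$. At $h=H_2$ we have $nhp^2=\gamma p^{1-\alpha}$. This is bounded, and it tends to 0 if $\alpha<1$. If $r\le4$, then $J=R=1$ and $\Omega_R(H_2)$ is certain. Part (a) now follows from (A.9). ∎

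### A.4 Proofs of Theorems 1(a) and 3

We now allow $\alpha=0$, in which case $G$ denotes the negative of (1). Put $\varepsilon=P(0)\in(0,\frac12]$ and $\gamma=nh\varepsilon^{1+\alpha}$. Let $\|\cdot\|$ be the supremum norm on $W$.

**Lemma 4.** Fix $\delta\in(0,1)$. There are $\eta,\Gamma_0>0$ with the following property. Suppose that $h\le1$ is nonrandom, and that
$$nh\ge n^{3\delta},\qquad nh\varepsilon\to\infty,\qquad\gamma\ge\Gamma_0,\qquad\|P/\varepsilon-1\|\le\eta.$$
Let $q^*$ be a polynomial of degree at most $r-1$, with $q^*(0)=\operatorname{logit}\varepsilon$ and $\beta=\|\operatorname{logit}P-q^*\|\le\eta$. Then
$$\hat\pi_h-\varepsilon=O_p\{\varepsilon\beta+(\varepsilon/nh)^{1/2}\}.$$

*Proof.* The numbers of successes and failures in $W$ diverge, so the conventions of Section 2.1 do not intervene. Let $U=\{q:\|q-\operatorname{logit}\varepsilon\|\le\zeta\}$, where $\zeta$ is a small constant. For small enough $\eta$, $q^*\in U$.

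*Local analysis.* Apart from the factor $K_i$, the first two derivatives of one observation's gain with respect to its logit are
$$c_\alpha\{g(1-g)\}^\alpha(z-g),\qquad c_\alpha\{g(1-g)\}^\alpha\{-g(1-g)+\alpha(z-g)(1-2g)\}.$$
With $v=\varepsilon(1-\varepsilon)$, the second of these equals, on $U$,
$$c_\alpha v^\alpha\{-v+\alpha(1-2\varepsilon)(z-\varepsilon)+O(\zeta)(z+\varepsilon)\}.$$
Apply Chebyshev's inequality to the weighted sums of $(X_i/h)^j$ and $Z_i(X_i/h)^j$, for $j\le2r-2$. With probability tending to 1, we have $\sum K_i(Z_i+\varepsilon)\le Cnh\varepsilon$, and every polynomial $u$ of degree at most $r-1$ with $\|u\|=1$ satisfies
$$\sum K_iu(X_i)^2\ge cnh,\qquad\Big|\sum K_i(Z_i-\varepsilon)u(X_i)^2\Big|\le C\eta\,nh\varepsilon.$$
For small $\zeta$ and $\eta$, the second derivative of $G$ in each such direction is thus at most $-c\gamma$ throughout $U$.

The gradient of $G$ at $q^*$ has mean $O(\gamma\beta)$ and standard deviation $O\{\gamma(nh\varepsilon)^{-1/2}\}$. The maximizer $\hat q$ over $U$ therefore satisfies
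$$\|\hat q-q^*\|\le C\beta+O_p\{(nh\varepsilon)^{-1/2}\}.$$
Since $\sigma'\le C\varepsilon$ on the relevant range, this gives the stated bound for $\sigma\{\hat q(0)\}$.

*Global analysis.* If $\alpha=0$, then $G$ is concave in $q$, and $\hat q$ is interior to $U$ for small $\eta$. Every maximizing sequence then converges to $\hat q$.

For $\alpha>0$, we show that every near-optimal fit lies in $U$. Let $A_t=\{g>t\}$ for $t>\varepsilon$, and $A_t=\{g\le t\}$ for $t<\varepsilon$. Comparing $g$ with the constant fit $\varepsilon$ gives
$$-1\le G(g)-G(\varepsilon)=\int_0^1\operatorname{sgn}(t-\varepsilon)\,e(A_t,t)\,w(t)\,dt.$$
By (A.3),
$$\operatorname{sgn}(t-\varepsilon)\,e(A_t,t)\le\big(4\eta\varepsilon-\tfrac12|t-\varepsilon|\big)M(A_t)+C\ell/\eta.$$
If $2\varepsilon\le n^{-\delta}$, use this for $t\le\tau$, and use the bound $rj_0$ from Lemma 1(b) for $t>\tau$. The remainders then total $2rj_0+o(1)$. Otherwise $\gamma\ge n^\delta/4$, and the remainder $C\ell/\eta$ is $o(\gamma)$.

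The main term is positive only where $|t-\varepsilon|<8\eta\varepsilon$, and these levels contribute at most $C\eta^2\gamma$. Fix a small $\xi>0$, and take $\eta\le\xi/32$. The levels with $\xi\varepsilon/2\le|t-\varepsilon|\le\xi\varepsilon$ contribute at most $-c\xi^2\varepsilon^{1+\alpha}M(\{|g-\varepsilon|>\xi\varepsilon\})$. Hence
$$M(\{|g-\varepsilon|>\xi\varepsilon\})\le Cnh\,\xi^{-2}\{\eta^2+\Gamma_0^{-1}+o(1)\}.$$
For small $\eta$ and large $\Gamma_0$, it follows that $|g-\varepsilon|\le\xi\varepsilon$ on a set of length at least $h/2$. The Remez inequality gives $\|q-\operatorname{logit}\varepsilon\|\le C\xi$. Choosing $\xi=\zeta/C$ places $q$ in the compact set $U$. ∎

*Theorem 1(a).* Apply Lemma 4 with $\delta=a/3$ and $q^*$ constant, so that $\beta\to0$. ∎

*Theorem 3.* It suffices to treat an arbitrary sequence of functions in $\mathcal P(r,L)$. With probability tending to 1, every window used by (2) contains more than $2J$ observations. The procedure is then symmetric in successes and failures, so we may assume that $\varepsilon=P(0)\le\frac12$.

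For $|x|\le\frac12$ and $0<s\le\frac12$, Taylor's theorem gives $0\le P(x)-s|P'(x)|+Ls^2/2$. Taking $s=P(x)^{1/2}/2$, or letting $s\to0$ if $P(x)=0$, yields Glaeser's (1963) inequality $|P'(x)|\le CP(x)^{1/2}$. In particular,
$$|P(x)-\varepsilon|\le C(\varepsilon^{1/2}|x|+x^2).\tag{A.11}$$
Since $\psi_n\ge n^{-1/2}$, it follows that
$$\check\pi-\varepsilon=O_p(\varepsilon^{1/2}n^{-1/3}+n^{-2/3})=o_p(\varepsilon+\psi_n).$$
With probability tending to 1, one of two cases therefore occurs.

In the first case, $\tilde\varepsilon<\Lambda\psi_n$ and $\varepsilon\le3\Lambda\psi_n$. By (A.11), the expected number of successes within $\ell/n$ of 0 tends to 0. The estimate is then 0, and its error is at most $3\Lambda\psi_n$.

In the second case, $\tilde\varepsilon\ge\Lambda\psi_n$, and $\tilde\varepsilon$ is one of at most three powers of 2 in $[\varepsilon/3,2\varepsilon]$. It is enough to treat each of the corresponding nonrandom bandwidths $h$. Each satisfies $nh\ge n^{1/2}$, $nh\varepsilon\to\infty$, and $\gamma\ge\Gamma/4$. Moreover,
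$$h\varepsilon^{-1/2}\le C\{n^{-1/(2r+1)}+\Gamma(\rho_n/\varepsilon)^{3/2+\alpha}\}.\tag{A.12}$$
Take $\delta=1/6$ in Lemma 4, and put $\Gamma=4\Gamma_0$. Since $\varepsilon\ge\Lambda\rho_n/2$, a large $\Lambda$ makes the right side of (A.12) as small as we please. Then (A.11) gives $\|P/\varepsilon-1\|\le\eta$.

On $W$ we have $1-P\ge\frac14$, and $|P^{(j)}/P|\le C\varepsilon^{-j/2}$ for $1\le j\le r$. For $j=1$ this is Glaeser's inequality, and for $j\ge2$ it follows from $|P^{(j)}|\le L$. The chain rule gives $|(\operatorname{logit}P)^{(r)}|\le C\varepsilon^{-r/2}$. The Taylor polynomial $q^*$ of $\operatorname{logit}P$ at 0 thus has $\beta\le C(h\varepsilon^{-1/2})^r\le\eta$, and Lemma 4 applies.

By (A.12),
$$\varepsilon\beta=O\{\varepsilon n^{-r/(2r+1)}+\varepsilon(\rho_n/\varepsilon)^{(3/2+\alpha)r}\}=O(\psi_n).$$
Finally, $h\ge cn^{-1/(2r+1)}\varepsilon^{1/2}$ gives $(\varepsilon/nh)^{1/2}\le C\varepsilon^{1/4}n^{-r/(2r+1)}=O(\psi_n)$. ∎
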